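\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{defin}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\smin}{\sigma_{\min}}

\title{\bf A Short Proof that Linear Systems can be Hard to Learn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tsiamis and Pappas proved that identifying a robustly controllable linear system can take a number of samples exponential in its dimension $n$, whatever the algorithm. We give a shorter, self-contained proof. The hard system is a delay line whose squared gains form an arithmetic progression. Its robust controllability can be read off from one diagonal matrix, and its hardness follows from one application of Jensen's inequality. The result is also stronger: the accuracy can be constant, and the distance from uncontrollability can be of order $n^{-1/2}$ instead of $n^{-1}$. The same example shows that the accompanying upper bounds, in terms of the controllability index, are false as originally stated. We give short proofs of two corrected versions, one for robustly coupled systems and one with the dimension in place of the index.
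\end{abstract}

\section{Introduction}
We consider the problem of estimating $A$ from a single trajectory of
\begin{equation}\label{eq:system}
x_{t+1}=Ax_t+Bu_t+Hw_t,
\end{equation}
with state $x_t$, input $u_t$ and noise $w_t$. If the noise reaches every state directly, least squares needs only polynomially many samples~\cite{SMTJR}. Tsiamis and Pappas~\cite{TP} showed that indirect excitation changes the picture. Their main theorem~\cite[Theorem 3]{TP} states that the sample complexity can be exponential in the dimension, even for systems far from uncontrollable.

Their proof has a system theoretic half and a statistical half. The first computes the spectrum of a tridiagonal Toeplitz matrix, minimizes over a complex parameter, and passes to a second system by a perturbation lemma. The second combines a minimax lemma of Jedra and Proutiere~\cite{JP}, the chain rule for the Kullback--Leibler divergence, and a decay estimate for the Gramian. Later hardness results for stabilization~\cite{TZMMP,ZLDOS} also rest on divergence computations; see~\cite{survey} for a survey. We know of no simpler proof of the theorem than the original one. Our contributions are as follows.

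\smallskip\noindent\textbf{--A short proof of exponential hardness.}
Theorem~\ref{thm:lower} contains the main theorem of~\cite{TP}. Its proof (Lemma~\ref{lem:comm} and Appendix~\ref{app:lower}) uses none of the tools just listed. What makes this possible is a choice of gains for which $AA'-A'A+HH'$ is diagonal and positive definite.

\smallskip\noindent\textbf{--A correction to the upper bounds.}
Theorems 4 and 5 of~\cite{TP} bound the sample complexity and the inverse Gramian of robustly controllable systems by exponentials of the controllability index. These two statements cannot be proved, since they already fail at index one (Proposition~\ref{prop:false}).

\smallskip\noindent\textbf{--Short proofs of the corrected bounds.}
Both bounds hold under robust coupling, the hypothesis adopted in~\cite{TZMMP}. A one-paragraph induction replaces the pseudo-inverse recursion of~\cite{TP}. Under the original hypothesis, both hold with the dimension in place of the index (Theorems~\ref{thm:gram} and~\ref{thm:upper}).

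\smallskip
Several ideas are borrowed. Hiding the entry $A_{12}$ at the end of a weak chain is the idea of~\cite{TP}. A chain with equal gains and an unknown sign in that entry appears in~\cite{TZMMP}. The reduction to testing two hypotheses is Le Cam's method. The identity behind Lemma~\ref{lem:comm} is standard for hyponormal operators, and square-root weights are those of the ladder operators of the harmonic oscillator; we have not seen them used for this problem. Sources for the upper bounds are given in Section~\ref{sec:upper}.

\smallskip
\textit{\textbf{Notation:}} A prime denotes the transpose and a star the conjugate transpose. Norms are Euclidean or spectral, $e_i$ is the $i$-th coordinate vector, and $x_{t,i}=e_i'x_t$. For a matrix with $n$ rows and at least $n$ columns, $\smin$ is its $n$-th singular value.

\section{Learnability of System Classes}
The setting is that of~\cite{TP}. In~\eqref{eq:system}, $x_t\in\R^n$, $u_t\in\R^p$, $x_0=0$, and the $w_t\sim\N(0,I_r)$ are independent. The case $p=0$, with no inputs, is allowed. We fix a constant $M\ge1$; the hard example of~\cite{TP} also needs $M\geq 1$.

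\begin{assumption}\label{ass}
The matrices satisfy $\|A\|,\|B\|,\|H\|\le M$. The spectral radius of $A$ is at most one, and $B,H$ have full column rank.
\end{assumption}

\begin{defin}
An algorithm mapping $(x_0,u_0),\dots,(x_N,u_N)$ to an estimate $\hat A_N$ is \emph{$(\epsilon,\delta)$-accurate} on a class of systems if $\P(\|A-\hat A_N\|\ge\epsilon)\le\delta$ for every system in the class.
\end{defin}

For a pair $(A,G)$, the controllability matrix and the Gramian are
\[
\C_k=[\,G\ \ AG\ \cdots\ A^{k-1}G\,],\qquad \Gamma_k=\C_k\C_k'.
\]
The \emph{controllability index} $\kappa$ is the first $k$ for which $\C_k$ has rank $n$. The \emph{distance from uncontrollability} $d(A,G)$ is the least norm of a complex perturbation of $[A\ \ G]$ that makes the pair uncontrollable. As in~\cite{TP}, we use Eising's formula~\cite{Eising},
\begin{equation}\label{eq:eising}
d(A,G)=\inf_{s\in\mathbb C}\smin([\,A-sI\ \ G\,]).
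\end{equation}
It is the Hautus rank test combined with the fact that $\smin$ is the distance to rank deficiency. A class is \emph{robustly controllable} if $d\ge\mu$ on it, with $\mu^{-1}\le\poly(n)$.

\section{Robustly controllable systems are exp-hard}
Let $\mathcal S_n(\mu)$ be the class of systems $(A,H)$ without inputs that satisfy Assumption~\ref{ass} and $d(A,H)\ge\mu$.

\begin{theorem}[Exponential lower bound]\label{thm:lower}
Let $n\ge2$ and $\epsilon,\mu>0$. Put $a_j=\sqrt{\epsilon^2+(j-1)\mu^2}$ and suppose that $a_n\le M$. An algorithm can be $(\epsilon,\delta)$-accurate on $\mathcal S_n(\mu)$ only if
\begin{equation}\label{eq:general}
N\ge\frac{M^2}{\epsilon^2\,(a_2\cdots a_n)^2}\log\frac1{4\delta}.
\end{equation}
In particular, if $a_n\le1/2$ and $\delta\le1/5$, then
\begin{equation}\label{eq:TP}
N\ge\frac{4^{n-1}}{\epsilon^2}\log\frac1{4\delta}\ge\frac{4^{n-3}}{3\epsilon^2}\log\frac1\delta.
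\end{equation}
The condition $a_n\le1/2$ holds whenever $\epsilon\le1/4$ and $\mu\le1/(4\sqrt n)$.
\end{theorem}

The last expression in~\eqref{eq:TP} is the bound of~\cite[Theorem 3]{TP}. The proof there takes $\mu=1/(8(n+1))$ and $\epsilon\le\mu/2$. For those parameters $a_j^2\le1/(64n)$, so~\eqref{eq:general} even improves the factor $4^{n-1}$ to $(64n)^{n-1}$.

The two hard systems are
\begin{equation}\label{eq:hard}
A_\pm=\begin{bmatrix}
0&\pm a_1&&&\\
&0&a_2&&\\
&&\ddots&\ddots&\\
&&&0&a_{n-1}\\
&&&&0
\end{bmatrix},\qquad H=[\,Me_1\ \ a_ne_n\,].
\end{equation}
Noise injected at state $n$ arrives at state $2$ multiplied by $a_2\cdots a_n$. The sign of $A_{12}$ affects only state $1$, where this faint signal is covered by noise of size $M$. The increasing gains are chosen to fit the following test.

\begin{lemma}[Commutator test]\label{lem:comm}
If $AA'-A'A+HH'\succeq\mu^2I$, then $d(A,H)\ge\mu$.
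\end{lemma}
\begin{proof}
For $F=A-sI$, the commutator $FF^*-F^*F=AA'-A'A$ does not depend on $s$. Hence
\[
FF^*+HH'=F^*F+(AA'-A'A+HH')\succeq\mu^2I,
\]
and~\eqref{eq:eising} applies.
\end{proof}

\begin{remark}[The printed constant]
The statement in~\cite{TP} prints $\mu=8(n+1)^{-1}$, whereas its proof uses $(8(n+1))^{-1}$. Theorem~\ref{thm:lower} covers the literal reading too. With $\epsilon\le1/4$ we then have $a_n\le1/2$ for all $n\ge341$. For the finitely many smaller $n$, the last bound in~\eqref{eq:TP} follows from~\eqref{eq:general} once $M$ exceeds an absolute constant. Some such proviso is necessary, because $d(A,H)\le\|H\|$ makes the class empty when $\mu>M$.
\end{remark}

\section{The controllability index helps under robust coupling}\label{sec:upper}
Theorem 5 of~\cite{TP} asserts that $d(A,H)\ge\mu$ implies $\smin^{-1}(\Gamma_\kappa)\le\poly(M/\mu)^\kappa$. Theorem 4 there deduces that $\poly(n,M)^\kappa\poly(\epsilon^{-1},\log1/\delta)$ samples suffice for robustly controllable systems of index at most $\kappa$. However, an arbitrarily weak extra noise lowers the index to one without making learning easier.

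\begin{proposition}[A small index is not enough]\label{prop:false}
Let $n\ge3$, $\mu=1/(4\sqrt n)$ and $\epsilon\le1/4$. On the subclass of $\mathcal S_n(\mu)$ with controllability index $1$, the infimum of $\smin(\Gamma_1)$ is zero, and the lower bounds~\eqref{eq:general} and~\eqref{eq:TP} still hold.
\end{proposition}

The gap in~\cite{TP} is in the lemma ``Staircase form lower bound''. It assumes that a pair becomes uncontrollable when a block of its staircase form loses rank, but the index may simply increase. For example, take $n=4$, $H=[e_1\ e_2]$ and $A=e_3e_1'+e_4e_3'+\eta e_4e_2'$. For $\eta\ne0$ the index is $2$ and $\Gamma_2=\diag(1,1,1,\eta^2)$. At $\eta=0$ the pair is still controllable, so $d(A,H)$ stays bounded below as $\eta\to0$. Thus a well-conditioned $H$ does not rescue the Gramian bound either.

The remainder of the argument in~\cite{TP} uses the distance from uncontrollability only through the conclusion of that lemma, which~\cite{TZMMP} takes as a definition. Here is a coordinate-free form. Let $V_k$ be the range of $\C_k$, with $V_0=\{0\}$, and let $P_k$ be the orthogonal projector onto $V_k\cap V_{k-1}^\perp$.

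\begin{defin}[Robust coupling~\cite{TZMMP}]
A controllable pair $(A,G)$ of index $\kappa$ is \emph{$\mu$-robustly coupled} if all nonzero singular values of $G$, and of $P_{k+1}AP_k$ for $1\le k<\kappa$, are at least $\mu$.
\end{defin}
The maps $P_{k+1}AP_k$ are the subdiagonal blocks of the staircase form.

\begin{theorem}[Gramian bounds]\label{thm:gram}
Let $\|A\|\le M$.
\begin{enumerate}
\item[(i)] If $(A,G)$ is $\mu$-robustly coupled with index $\kappa$, then $\smin^{-1}(\Gamma_\kappa)\le(3M/\mu)^{2\kappa}$.
\item[(ii)] If $A$ has spectral radius at most one and $d(A,G)\ge\mu$ with $\mu\le1$, then $\smin^{-1}(\Gamma_n)\le(2/\mu)^{2n}$.
\end{enumerate}
\end{theorem}
In (i), only the proof is ours. A bound of this form is what the recursion in~\cite{TP} actually establishes, and it is used in~\cite{TZMMP}, as we recall with the same base $3M/\mu$. Part (ii) is in the spirit of classical comparisons between measures of controllability~\cite{BL,Demmel}.

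\begin{theorem}[Upper bounds]\label{thm:upper}
Let $0<\epsilon,\delta,\mu\le1$. Consider the systems satisfying Assumption~\ref{ass} for which $(A,[H\ B])$ is $\mu$-robustly coupled with index at most $\kappa$. With independent inputs $u_t\sim\N(0,I_p)$, least squares is $(\epsilon,\delta)$-accurate on this class if
\[
N\ge CQ\log\frac{2Q}{\delta},\qquad Q=\frac{\kappa n^3M^2}{\epsilon^2}\Big(\frac{3M}{\mu}\Big)^{2\kappa},
\]
where $C$ is an absolute constant. If the hypothesis on coupling and index is replaced by $d(A,[H\ B])\ge\mu$, the same holds with $n$ in place of $\kappa$.
\end{theorem}
When $\mu^{-1}\le\poly(n)$, this bound has the form $\poly(n,M)^\kappa\poly(\epsilon^{-1},\log1/\delta)$ stated in~\cite{TP}. The step from Gramians to least squares is known~\cite{SMTJR}. We include a direct proof, based on the offset basic inequality and exponential lower-tail bounds as in~\cite{Ziemann,tutorial}.

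\section{Conclusion}
Exponential hardness of identification follows from a commutator identity and a Gaussian sign test. For fixed $M$ and $\delta\le1/5$, and $\epsilon=\mu=1/(8(n+1))$, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the sample complexity of $\mathcal S_n(\mu)$ is $n^{\Theta(n)}$. A small controllability index guarantees easy learning for robustly coupled systems, but not for systems that are only far from uncontrollable.

\appendix
\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\textbf{Part A: both systems belong to the class.}
The matrices $A_\pm$ in~\eqref{eq:hard} are nilpotent, and $\|A_\pm\|,\|H\|\le M$. Since $a_j^2-a_{j-1}^2=\mu^2$ and $M\ge a_n\ge\mu$,
\[
A_\pm A_\pm'-A_\pm'A_\pm+HH'=\diag(\epsilon^2+M^2,\mu^2,\dots,\mu^2)\succeq\mu^2I.
\]
By Lemma~\ref{lem:comm}, both systems lie in $\mathcal S_n(\mu)$.

\smallskip\noindent\textbf{Part B: the sign is hard to find.}
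Let $X$ be the trajectory of states $2,\dots,n$. It depends neither on the sign nor on the noise entering state $1$. Given $X$, the remaining data $y=(x_{1,1},\dots,x_{N,1})/M$ have law $\N(\pm m,I_N)$, where $m=\epsilon(x_{0,2},\dots,x_{N-1,2})/M$. Each $x_{t,2}$ is either zero or $a_2\cdots a_n$ times a standard Gaussian, so
\[
q:=\E\|m\|^2\le N\epsilon^2(a_2\cdots a_n)^2/M^2.
\]
Let $\P_0$ be the law under which $X$ is unchanged and $y\sim\N(0,I_N)$ is independent of $X$. The two data distributions have densities $\exp(\pm m'y-\|m\|^2/2)$ with respect to $\P_0$. Since $\|A_+-A_-\|=2\epsilon$, any estimate fails for at least one of the two signs. Adding the two failure probabilities, and using Jensen's inequality with $\E_0(m'y)^2=q$, we get
\[
2\delta\ge\E_0\exp\big(-|m'y|-\|m\|^2/2\big)\ge e^{-\sqrt q-q/2}\ge e^{-q-1/2}.
\]
(For a randomized algorithm, include its seed in $X$.) Hence $q\ge\log\frac1{4\delta}$, which gives~\eqref{eq:general}. For~\eqref{eq:TP}, use $a_j\le1/2$, $M\ge1$, and $48\log\frac1{4\delta}\ge\log\frac1\delta$ for $\delta\le1/5$. \qed

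\section{Proof of Proposition~\ref{prop:false}}
Keep $A_\pm$ and replace $H$ by $H_\eta=\diag(M,\eta,\dots,\eta,a_n)$, with $0<\eta\le a_n$. The index is now $1$, and $\smin(\Gamma_1)=\eta^2$. Part A above still holds, because $H_\eta H_\eta'\succeq HH'$. Part B is unchanged except that now $\E x_{t,2}^2\le(a_2\cdots a_n)^2+n\eta^2$. An algorithm accurate on the subclass therefore satisfies
\[
N\epsilon^2\big((a_2\cdots a_n)^2+n\eta^2\big)\ge M^2\log\frac1{4\delta}
\]
for every such $\eta$. Let $\eta\to0$. \qed

\smallskip
For a counterexample with $p=1$, move the last column of $H_\eta$ into $B$, apply white-noise inputs, and include them in $X$.

\section{Proof of Theorem~\ref{thm:gram}}
Let $c_k$ be the least constant such that every $x\in V_k$ can be written as $\C_ku$ with $\|u\|\le c_k\|x\|$. If $V_k=\R^n$, then $c_k^2=\smin^{-1}(\Gamma_k)$.

\smallskip\noindent\textbf{Part (i).}
We have $c_1\le1/\mu$. Let $1\le k<\kappa$ and $x\in V_{k+1}$. Since $V_{k+1}=V_k+AV_k$ and $AV_{k-1}\subseteq V_k$, the map $P_{k+1}AP_k$ has the same range as $P_{k+1}$. By robust coupling there is $y\in V_k$ with $P_{k+1}Ay=P_{k+1}x$ and $\|y\|\le\|x\|/\mu$. Then $z=x-Ay$ lies in $V_k$, and $\|z\|\le(1+M/\mu)\|x\|$. If $y=\C_ku_y$ and $z=\C_ku_z$, then
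\[
x=z+Ay=\C_{k+1}\left(\begin{bmatrix}u_z\\0\end{bmatrix}+\begin{bmatrix}0\\u_y\end{bmatrix}\right).
\]
Thus $c_{k+1}\le(1+M/\mu+1/\mu)\,c_k\le(3M/\mu)\,c_k$, where we used $\mu\le\|P_{k+1}AP_k\|\le M$ and $M\ge1$. By induction, $c_\kappa\le(3M/\mu)^\kappa$.

\smallskip\noindent\textbf{Part (ii).}
Let $s_1,\dots,s_n$ be the eigenvalues of $A$, and put $p_j(s)=\prod_{i\le j}(s-s_i)$, with $p_0=1$. Starting from $y_0=x$, formula~\eqref{eq:eising} lets us solve successively
\[
y_{j-1}=(A-s_jI)y_j+Gv_j,\qquad\|y_j\|,\|v_j\|\le\mu^{-j}\|x\|.
\]
Since $p_n(A)=0$, substitution gives $x=\sum_{j=1}^np_{j-1}(A)Gv_j$. The coefficients of $p_{j-1}$ have absolute sum at most $2^{j-1}$, because $|s_i|\le1$. Hence $x=\C_nu$ with
\[
\|u\|\le\sum_{j=1}^n2^{j-1}\mu^{-j}\|x\|\le(2/\mu)^n\|x\|.
\]
Taking the real part of $u$ gives $c_n\le(2/\mu)^n$. \qed

\section{Proof of Theorem~\ref{thm:upper}}
The Gramians of $(A,[H\ B])$ increase with $k$. By Theorem~\ref{thm:gram}, we have $\Gamma_k\succeq\gamma I$ with $\gamma=(\mu/3M)^{2k}\le1$, where $k=\kappa$ in the first case and $k=n$ in the second. In both cases $Q=kn^3M^2/(\gamma\epsilon^2)$.

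Let $z_t=(x_t',u_t')'$. Least squares treats each row of $[A\ B]$ separately. Fix a row $i$ and put $\xi_t=e_i'Hw_t$. The error $v$ of any least squares estimate of that row satisfies
\[
F(v):=\sum_{t=0}^{N-1}\big((v'z_t)^2-2\xi_tv'z_t\big)\le0.
\]
The function $F$ is convex and $F(0)=0$. So it suffices to show that, with probability at least $1-\delta$ and for all rows, $F>0$ on the sphere $\|v\|=\epsilon/\sqrt n$. The Frobenius norm of the error is then less than $\epsilon$.

\smallskip\noindent\textbf{Part A: one point of the sphere.}
Put $g_t=v'z_t$, $\lambda=1/(8M^2)$ and $\G_t=\sigma(u_0,\dots,u_t,w_0,\dots,w_{t-1})$. The noise $\xi_t$ is independent of $\G_t$ and has variance at most $M^2$, so $\E\exp\sum_t(4\lambda\xi_tg_t-\lambda g_t^2)\le1$. By Cauchy--Schwarz,
\[
\E e^{-\lambda F(v)}\le\big(\E e^{-\lambda\sum_tg_t^2}\big)^{1/2}.
\]
Given $\G_{t-k-1}$, the vector $z_t$ is Gaussian with covariance at least $\diag(\Gamma_k,I_p)\succeq\gamma I$. A Gaussian $g$ of variance $\sigma^2$ and any mean satisfies $\E e^{-\lambda g^2}\le(1+2\lambda\sigma^2)^{-1/2}$. Keep only the $K=\lfloor(N-1)/(k+1)\rfloor$ times $t<N$ that are positive multiples of $k+1$, and condition successively. Markov's inequality gives
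\[
\P(F(v)\le1)\le e^\lambda\Big(1+\frac{\gamma\epsilon^2}{4nM^2}\Big)^{-K/4}\le2\exp\Big(-\frac{K\gamma\epsilon^2}{32nM^2}\Big).
\]

\smallskip\noindent\textbf{Part B: the whole sphere.}
On the unit ball and for every row, $F$ is Lipschitz with constant $\Lambda=\sum_t(3\|z_t\|^2+\|Hw_t\|^2)$. To bound $\Lambda$ we use the Schur form, following~\cite{TP}. The matrix $A$ is unitarily similar to $D+T$, where $D$ is diagonal with $\|D\|\le1$, and $T$ is strictly upper triangular with $\|T\|\le2M$. Products containing at least $n$ factors $T$ vanish, so for $t\le N$,
\[
\|A^t\|\le\sum_{j<n}\binom tj(2M)^j\le(3MN)^{n-1}.
\]
Hence $\E\|z_t\|^2\le2nM^2N(3MN)^{2n-2}+n$, and $\E\Lambda\le2n(3MN)^{2n}$. With probability at least $1-\delta/2$, we therefore have $\Lambda\le L:=4n(3MN)^{2n}/\delta$.

The sphere lies in the unit ball of $\R^{n+p}$, with $p\le n$. By the usual volume bound it has a $1/L$-net of at most $(3L)^{2n}$ points. If $\Lambda\le L$ and $F>1$ on the net, then $F>0$ on the sphere. A union bound over rows and net points shows that the failure probability is at most
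\[
\frac\delta2+2n(3L)^{2n}\exp\Big(-\frac{K\gamma\epsilon^2}{32nM^2}\Big).
\]
We have $\log(3L)=O(n\log(3MN/\delta))$, and $K\ge N/(4k)$ for $N\ge4k$. So this probability is at most $\delta$ once $N\ge C_0Q\log(3MN/\delta)$, for an absolute constant $C_0$. Finally,
\[
\log\frac{3MN}\delta\le\frac N{2C_0Q}+\log\frac{6C_0MQ}\delta
\]
and $M\le Q$, so $N\ge CQ\log(2Q/\delta)$ suffices. \qed

\end{document}
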